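# On the Breakdown Point of Muon in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Muon, every worker orthonormalizes its own momentum and the server averages the results. Existing analyses treat this order of operations as a source of bias. We show that it is also a majority vote over directions, and we determine how much dissent the vote survives. Suppose that each worker deviates from a common gradient inside its own row and column spaces, and that the projectors onto these spaces average to at most $\mu I$. If $\mu<\sqrt2-1$, the averaged update is a descent direction, however large the deviations are and even if every worker deviates. The constant is sharp, and no other map applied before averaging does better. Normalization, clipping and the entrywise sign already fail at $\mu=1/n$ on $n\times n$ matrices. As a consequence, FedMuon converges under unbounded heterogeneity of this kind without control variates. Without momentum, it also needs only $O(\epsilon^{-2})$ iterations under biased low-rank noise with no finite moment. The previous bound, for a narrower spike model, was $O(\epsilon^{-4})$.

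## 1 Introduction

Muon [10] updates a weight matrix along the polar factor of its momentum. If $M=U\Sigma V^T\in\mathbb R^{m\times n}$ is a compact singular value decomposition, this factor is
$$\operatorname{pol}(M)=UV^T,\qquad \operatorname{pol}(0)=0.$$
Zhang and Gao [21] proposed FedMuon, in which $K$ workers run Muon locally and average their variables and momenta every $\tau$ steps. They proved that it converges under heavy-tailed noise with hyperparameters that use no problem constants.

Their analysis leaves the role of orthonormalization unclear. The same proof works for the normalized direction $M/\|M\|_F$, with $n$ replaced by $1$. Moreover, the bound contains the term $2\beta\tau\sqrt n\,\delta$, where $\beta$ is the momentum coefficient and $\delta$ measures heterogeneity. This term does not vanish at the fixed $\beta$ used in their experiments, where FedMuon nevertheless performs well on heterogeneous data. We therefore ask: **which disagreement among workers does orthonormalization itself remove, and could another local update rule remove more?**

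The answer depends on the directions of the disagreement. For diagonal matrices, $\operatorname{pol}$ is the entrywise sign, and averaging outvotes any deviation shared by fewer than half of the workers in a coordinate. For general matrices, we replace coordinates by subspaces and let $\mu$ be the largest share of the workers that deviate along any one direction (Definition 3.1). We prove the following.

- **The breakdown point is exactly $\sqrt2-1$.** Below this level, the averaged polar factor is a descent direction for deviations of any size. Above it, every local update rule fails, and common rules fail already at $1/n$ (Theorem 5.5).
- **FedMuon tolerates unbounded heterogeneity below a sharp threshold** (Theorems 5.1 and 5.6). With the learning rate and momentum coefficient of [21], the communication period can be squared without changing the rate (Corollary 5.3).
- **Low-rank noise needs no moment assumption.** If its directions are spread out, the method without momentum attains the noiseless rate (Theorem 5.4).

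Table 1 compares these guarantees with earlier ones.

**Table 1.** Guarantees for nonconvex problems. Here $d$ is the rank of the noise and $p$ is the tail index.

| Setting | Result | Condition | Guarantee |
|---|---|---|---|
| Heterogeneity, exact gradients, fixed $\beta$ | [21] | size at most $\delta$ | error floor $O(\beta\tau\sqrt n\delta)$ |
| | Corollary 5.2 | any size, $\mu<\sqrt2-1$ | $O(\epsilon^{-2})$ rounds |
| Heterogeneity, heavy-tailed noise | [21] | size at most $\delta$ | $O(\epsilon^{-\frac{3p}{2(p-1)}})$ rounds |
| | Corollary 5.3 | any size, $\mu<\sqrt2-1$ | $O(K\epsilon^{-\frac p{p-1}})$ rounds |
| Low-rank noise | Spectral clipping [9] | centered, fixed size, bounded gradient, $\mu\le\frac1{25d}$ | $O(\epsilon^{-4})$ steps |
| | Theorem 5.4 | any bias and size, $\mu<\sqrt2-1$ | $O(\epsilon^{-2})$ steps |

## 2 Related Work

### 2.1 Federated Optimization

When the goal is the average loss and the stochastic gradients are unbiased, control variates [11] and global momentum [4] already remove the dependence on $\delta$. Our results for that setting show when the uncorrected algorithm of [21] does so as well. Our other results concern biased noise and shared objectives, for which the average gradient is the wrong target.

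Robust voting with signs is due to Bernstein et al. [1], and its connection with medians was studied in [3]. Coordinatewise medians have been used to remove sparse heterogeneity [7]. Our condition is a rotation-invariant counterpart of that sparsity. The usual guarantees for medians in normed spaces [14] require most inputs to be close to the target, whereas all of our inputs may be far from it.

Block et al. [2] studied regression tasks that differ from a shared matrix by low-rank terms. With at least three tasks, they identified the shared matrix through the global minimizer of a nonconvex objective. Their guarantee for local search covers two tasks. Corollary 5.7 gives a convex program and a convergent federated method for three or more tasks, under a different rank condition.

### 2.2 Muon

Takezawa et al. [17] showed that averaging local Muon steps can fail under general heterogeneity, and they corrected it with control variates. The same order of operations can also prevent linear speedup [19]. Malinovsky et al. [13] combined Muon with a separate robust aggregator, assuming an uncorrupted majority of workers. The heavy-tailed analyses in [8, 20, 21] assume unbiased noise with a finite moment of order $p>1$.

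The closest work is that of Jiang, Semenov and Stich [9]. They observed low-rank noise spikes in language-model training, bounded the expected projectors of these spikes, and analyzed spectral clipping under that model. Our condition has the same form as theirs. To our knowledge, the sharp threshold and the optimality of orthonormalization are new.

Our main inequality combines a block argument from nuclear-norm recovery [16] with the inequalities of Powers–Størmer [15] and Fuchs–van de Graaf [6]. We include their short proofs.

## 3 Problem Setup

### 3.1 Problem Definition

Worker $k\in\{1,\dots,K\}$ holds a loss $f^{(k)}:\mathbb R^{m\times n}\to\mathbb R$, where $m\ge n\ge2$. The workers seek a stationary point of a target $f$. This is either the average loss or a shared objective from which every $f^{(k)}$ deviates.

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms. All projectors are orthogonal, and $P^\perp=I-P$. We use repeatedly that $\|\operatorname{pol}(M)\|_2\le1$ and $\langle M,\operatorname{pol}(M)\rangle=\|M\|_*$. Set
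$$\mu_\star=\sqrt2-1,\qquad\text{so that}\qquad 1/\mu_\star=1+\sqrt2 .$$

**Definition 3.1.** Matrices $S^{(1)},\dots,S^{(K)}$ form a *$\mu$-minority* if there are projectors $P^{(k)},Q^{(k)}$ such that
$$S^{(k)}=P^{(k)}S^{(k)}Q^{(k)},\qquad \frac1K\sum_kP^{(k)}\preceq\mu I_m,\qquad \frac1K\sum_kQ^{(k)}\preceq\mu I_n .$$

The definition does not restrict the singular values. It holds if a $\mu$-fraction of the matrices are arbitrary and the others vanish. It also holds with $\mu=1/K$ if the column spaces are mutually orthogonal and so are the row spaces. For many random matrices of rank $d$, it holds with $\mu\approx d/n$ (Corollary 5.7).

### 3.2 Assumption

**Assumption 3.2.** Every $h\in\{f,f^{(1)},\dots,f^{(K)}\}$ satisfies $\|\nabla h(X)-\nabla h(X')\|_*\le L\|X-X'\|_2$. Moreover, $\Delta=f(X_0)-\inf f<\infty$.

Frobenius smoothness with constant $L_F$, as assumed in [21], gives $L\le nL_F$.

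**Assumption 3.3.** Samples are independent across workers and iterations. The stochastic gradients are unbiased, and $\mathbb E\|\nabla f^{(k)}(X;\xi)-\nabla f^{(k)}(X)\|_F^p\le\sigma^p$ for some $p\in(1,2]$. We write $q=1-1/p$.

**Assumption 3.4.** For every $X$, we can write $\nabla f^{(k)}(X)-\nabla f(X)=S^{(k)}+N^{(k)}$, where the $S^{(k)}$ form a $\mu$-minority and $\frac1K\sum_k\|N^{(k)}\|_*\le\zeta$.

The subspaces may vary with $X$, and the algorithm does not know them. The heterogeneity assumption of [21] implies Assumption 3.4 with $\mu=0$ and $\zeta=\sqrt n\,\delta$.

## 4 Algorithm

**Algorithm 1 (FedMuon).** The inputs are $\eta>0$, $\beta\in(0,1]$, $\tau\ge1$ and $T=R\tau$. Write $g_t^{(k)}=\nabla f^{(k)}(Y_t^{(k)};\xi_t^{(k)})$. Initialize $X_0^{(k)}=Y_0^{(k)}=X_0$ and $M_0^{(k)}=g_0^{(k)}$. For $t=0,\dots,T-1$:

1. Set $X_{t+1}^{(k)}=Y_{t+1}^{(k)}=X_t^{(k)}-\eta\operatorname{pol}(M_t^{(k)})$.
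2. Set $M_{t+1}^{(k)}=(1-\beta)M_t^{(k)}+\beta g_{t+1}^{(k)}$.
3. If $\tau$ divides $t+1$, replace every $X_{t+1}^{(k)}$ by the average over workers. Under **Option I**, do the same for $M_{t+1}^{(k)}$. Under **Option II**, keep the momenta local.

Option I is the algorithm of [21], and for it we always take $f=\frac1K\sum_kf^{(k)}$. Option II is local Muon as considered in [17]. It sends half as much per round, and its target may be any $f$ that satisfies the assumptions.

Let $W_r=X_{r\tau}^{(k)}$ be the synchronized model after $r$ rounds, and let $G_r=\nabla f(W_r)$. The two options enter our bounds through the following quantities.

| | $\lambda$ | $\nu$ | $\theta$ |
|---|---|---|---|
| Option I | $1-1/\tau$ | $(\beta/K)^q+\beta\tau^{1/p}$ | $\min\{1,\beta\tau+1/R\}$ |
| Option II | $1$ | $\beta^q$ | $1$ |

## 5 Theoretical Results

### 5.1 Convergence Rate Under Unbounded Heterogeneity

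**Theorem 5.1.** Let Assumptions 3.2–3.4 hold, and suppose that $\kappa:=1-\lambda\mu/\mu_\star>0$. Then
$$\frac\kappa R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(W_r)\|_*\le\frac{2\Delta}{\eta T}+\eta L\Big(7\tau+\frac2\beta\Big)+6\sqrt n\,\sigma\Big(\nu+\frac1{\beta T}\Big)+2\theta\zeta .$$

The sizes of the $S^{(k)}$ do not appear in this bound.

**Corollary 5.2.** In Theorem 5.1, let $\sigma=\zeta=0$ and $\eta=T^{-1/2}$. For all $\beta$ and $\tau$,
$$\frac1R\sum_{r<R}\|\nabla f(W_r)\|_*\le\frac{2\Delta+L(7\tau+2/\beta)}{\kappa\sqrt T}.$$

**Corollary 5.3.** In Theorem 5.1, use Option I with $\zeta=0$, $\eta=K^{1/4}/T^{3/4}$, $\beta=K^{1/2}/T^{1/2}$ and $1\le\tau\le T^{1/2}/K^{3/2}$. Then
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(W_r)\|_*=O\Big(\frac{\Delta+L}{\kappa(KT)^{1/4}}+\frac{\sqrt n\,\sigma}{\kappa(KT)^{\frac{p-1}{2p}}}\Big).$$

This is the rate of [21], with the same $\eta$ and $\beta$, but the admissible period is the square of theirs. At the largest period, accuracy $\epsilon$ takes $O(K\epsilon^{-p/(p-1)})$ rounds. No hyperparameter depends on $L$, $\sigma$, $p$ or $\mu$.

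### 5.2 Convergence Rate Under Noise Without Moments

Let $\mathcal F_t$ be the history before the gradients $g_t^{(k)}$ are drawn.

**Theorem 5.4.** Let $f$ satisfy Assumption 3.2, and use Option II with $\beta=1$. Suppose that
$$g_t^{(k)}=\nabla f(Y_t^{(k)})+S_t^{(k)}+N_t^{(k)},\qquad S_t^{(k)}=P_t^{(k)}S_t^{(k)}Q_t^{(k)},$$
where $\frac1K\sum_k\mathbb E\|N_t^{(k)}\|_*\le\zeta$ and the random projectors satisfy
$$\frac1K\sum_k\mathbb E[P_t^{(k)}\mid\mathcal F_t]\preceq\mu I,\qquad\frac1K\sum_k\mathbb E[Q_t^{(k)}\mid\mathcal F_t]\preceq\mu I .$$
If $\mu<\mu_\star$, then
$$\Big(1-\frac\mu{\mu_\star}\Big)\frac1R\sum_{r<R}\mathbb E\|\nabla f(W_r)\|_*\le\frac\Delta{\eta T}+5\eta L\tau+2\zeta .$$

The spikes $S_t^{(k)}$ may be biased and need not have any finite moment. An adversary may choose them after the subspaces have been drawn. Uniformly random subspaces of dimension up to $0.41n$ are allowed, even with one worker.

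For centered spikes of rank $d$ and size $\ell$, the analysis of [9] requires $\mu\le1/(25d)$ and $\|\nabla f\|_2\le H$. With a tuned clipping threshold, it reaches $\mathbb E\|\nabla f\|_F^2\le\epsilon^2$ in
$$O\big(L_F\Delta\epsilon^{-2}+d\min\{dH^2,\ell^2\}L_F\Delta\epsilon^{-4}\big)$$
steps. In the same model, Theorem 5.4 with $K=\tau=1$ and $\eta=\sqrt{\Delta/(LT)}$ reaches $\mathbb E\|\nabla f\|_*\le\epsilon$ in $O(L\Delta\epsilon^{-2})$ steps. This removes the $\epsilon^{-4}$ term, at the price of replacing $L_F$ by $L\le nL_F$.

### 5.3 Optimality of Orthonormalization

A *rule* is a Borel map $\Psi:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ that is bounded on bounded sets. It *tolerates* $\mu$ if
$$\sum_k\langle G,\Psi(G+S^{(k)})\rangle>0$$
for every $K$, every $\mu$-minority and every $G\ne0$. Its *breakdown point* is the supremum of the levels that it tolerates.

**Theorem 5.5.**

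(a) The rule $\operatorname{pol}$ tolerates every $\mu<\sqrt2-1$.

(b) No rule tolerates any $\mu>\sqrt2-1$.

(c) A rule that is continuous at $uv^T$ for almost every pair of unit vectors $(u,v)$ does not tolerate $\mu=1/n$.

Part (c) covers the identity, normalization, norm clipping, spectral clipping with a fixed threshold, and the entrywise sign. A dimension-free breakdown point therefore requires discontinuity at rank-one matrices. For bounded rules, the conclusions persist if only deviations that sum to zero are allowed, with any $\mu>1/n$ in (c).

The threshold is also sharp for the whole trajectory of FedMuon.

**Theorem 5.6.** Use Option II, or Option I with $\tau\ge4$. Let $\beta\in(0,1]$ and $\lambda\mu>\mu_\star$. There exist $K$, a $\mu$-minority $A^{(1)},\dots,A^{(K)}$ with sum zero, and $\gamma>0$ for which the following holds. Let $f^{(k)}(X)=\frac12\|X-aA^{(k)}\|_F^2$, let $f$ be their average, and use exact gradients. For all $a>0$, $\eta>0$ and $X_0$,
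$$\liminf_{R\to\infty}\frac1R\sum_{r<R}\|\nabla f(W_r)\|_*\ge\gamma a-\eta n\Big(5\tau+\frac2\beta\Big).$$

Thus, for $\tau\ge4$, the algorithm of [21] has a phase transition at
$$\mu=(\sqrt2-1)\,\frac\tau{\tau-1}.$$
Below this value, its error bound is independent of the size of the heterogeneity. Above it, the error can grow linearly in that size.

### 5.4 Recovery of a Shared Model

**Corollary 5.7.** Let $A^{(k)}=X_*+S^{(k)}$, where the $S^{(k)}$ form a $\mu$-minority with $\mu<\mu_\star$.

(a) The matrix $X_*$ is the unique minimizer of $\sum_k\|X-A^{(k)}\|_*$.

(b) On the losses $\frac12\|X-A^{(k)}\|_F^2$, Option II with exact gradients, fixed $\beta,\tau$ and $\eta=T^{-1/2}$ satisfies $\frac1R\sum_{r<R}\|W_r-X_*\|_*=O(T^{-1/2})$.

The minority condition can be verified for random subspaces. Suppose that the column spaces of the $S^{(k)}$ are independent and uniform of dimension $d$, and that the same holds for the row spaces.

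(c) For $u>0$, the $S^{(k)}$ form a $(d/n+u)$-minority with probability at least $1-(m+n)e^{-2Ku^2}$.

(d) If $K\ge3$ and $d\le n/1024$, they form a $0.41$-minority with probability at least $1-4Ke^{-cn}$, where $c>0$ is an absolute constant.

The Gaussian task model of [2] satisfies this hypothesis. Hence three workers suffice for a small linear rank, and $O(\log m)$ workers suffice for rank $0.4n$. Minimizing the average loss would instead return $X_*+\frac1K\sum_kS^{(k)}$.

**Remark 5.8 (Newton–Schulz).** Our theorems use the exact polar factor. Suppose it is replaced by $O$ with $\|O\|_2\le1$ and $\langle M,O\rangle\ge\|M\|_*-\varepsilon$. Then the first inequality of Lemma 6.2 loses $\varepsilon$, and the bounds of Theorems 5.1 and 5.4 gain the average of $\mathbb E\varepsilon$. The iteration $x\mapsto x(3-x^2)/2$ on $[0,1]$ sends $1-x$ to $(1-x)^2(1+x/2)\le(1-x)^{3/2}$; compare [17]. After $J$ steps from $M/\|M\|_F$, this gives $\varepsilon\le n(2/3)^J\|M\|_F$. The required depth is therefore logarithmic in the size of the deviations.

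## 6 Sketch of the Proof

### 6.1 Proof Sketch of Theorems 5.1 and 5.4

The usual analysis bounds the effect of a deviation by its norm. We bound it by the part of the gradient that lies in its subspaces:
$$\omega(G;P,Q)=\tfrac12\operatorname{Tr}\big(P(GG^T)^{1/2}\big)+\tfrac12\operatorname{Tr}\big(Q(G^TG)^{1/2}\big).$$
This quantity is linear in $(P,Q)$. For the projectors of a $\mu$-minority, it follows that
$$\frac1K\sum_k\omega(G;P^{(k)},Q^{(k)})\le\mu\|G\|_* .\tag{6.1}$$

**Lemma 6.1 (Block Inequality).** For every $G$ and all projectors $P,Q$,
$$\|P^\perp GQ^\perp\|_*-\|PGQ\|_*\ge\|G\|_*-(1+\sqrt2)\,\omega(G;P,Q).$$

**Lemma 6.2 (Vote of One Worker).** If $E=S+N$ and $S=PSQ$, then
$$\langle G,\operatorname{pol}(G+E)\rangle\ \ge\ \|G+E\|_*-\|E\|_*\ \ge\ \|G\|_*-\frac{\omega(G;P,Q)}{\mu_\star}-2\|N\|_* .$$

To apply Lemma 6.2, we show that each momentum is close to the gradient plus a scalar multiple of that worker's deviation.

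**Lemma 6.3 (Momentum Decomposition).** Let Assumptions 3.2 and 3.3 hold, and let $t=r\tau+s$ with $0\le s<\tau$. Put $c_t=1-(1-\beta)^s$ under Option I with $r\ge1$, and $c_t=1$ otherwise. Then
$$M_t^{(k)}=G_r+c_t\big(\nabla f^{(k)}(W_r)-G_r\big)+B_t^{(k)}+\Xi_t^{(k)},$$
where
$$\|B_t^{(k)}\|_*\le\Lambda:=\eta L\Big(2\tau+\frac1\beta\Big),\qquad\mathbb E\|\Xi_t^{(k)}\|_*\le2\sqrt{2n}\,\sigma\big(\nu+(1-\beta)^t\big).$$

Multiplication by $c_t$ preserves a minority. Under Option I, the first vote after each synchronization is unanimous, which explains the factor $\lambda=1-1/\tau$. The full proofs are in Appendices A and B.

### 6.2 Proof Sketch of Theorems 5.5 and 5.6

Take $G=e_1e_1^T$ and a large deviation $-ae_1b^T$, where $b$ is a unit vector with first coordinate $x\ge0$. This worker's vote falls from $1$ to about $-x$, while $\omega=(1+x^2)/2$. The loss per unit of $\omega$ is
$$\frac{2(1+x)}{1+x^2}.$$
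Direct opposition, $x=1$, gives $2$ and the classical threshold $1/2$. The maximum is $1+\sqrt2$, attained at $x=\mu_\star$.

All matrices in this example have rank one. After averaging over rotations, every rule acts on such matrices by a scalar factor. This allows the same example to defeat all rules. The details are in Appendix C.

## 7 Conclusion

Orthonormalizing before averaging gives a vote with breakdown point $\sqrt2-1$, which is the largest possible for a local rule. This benefit of Muon is not shared by normalization or clipping.

The optimality statement concerns memoryless rules followed by averaging. The common gradient remains identifiable for all $\mu<1/2$ (Appendix D), and we do not know whether an efficient server procedure reaches that level. Theorem 5.4 assumes $\beta=1$, since momentum accumulates the ranks of fresh spikes. Our results are theoretical, and we have not measured $\mu$ or $\zeta$ on trained networks.

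## Appendix A. Analysis of the Vote

**Proof of Lemma 6.1.** Assume $G\neq0$, and let $G=U\Sigma V^T$ be a compact singular value decomposition. Define
$$A=\Sigma^{1/2}U^TPU\Sigma^{1/2},\qquad B=\Sigma^{1/2}V^TQV\Sigma^{1/2},\qquad A'=\Sigma-A,\qquad B'=\Sigma-B .$$
All four matrices are positive semidefinite, and $\omega:=\omega(G;P,Q)=\frac12\operatorname{Tr}(A+B)$. Taking polar decompositions of the two factors in $PGQ=(PU\Sigma^{1/2})(QV\Sigma^{1/2})^T$, and likewise for $P^\perp GQ^\perp$, gives
$$F:=\|PGQ\|_*=\|A^{1/2}B^{1/2}\|_*,\qquad\|P^\perp GQ^\perp\|_*=\|A'^{1/2}B'^{1/2}\|_* .$$
Set $D=\frac12\|A-B\|_*=\frac12\|A'-B'\|_*$.

*Step 1 (Powers–Størmer).* Let $C=A'^{1/2}-B'^{1/2}$ and $H=A'^{1/2}+B'^{1/2}$. Then $H\succeq\pm C$ and $A'-B'=\frac12(CH+HC)$. If $z_i$ is an orthonormal eigenbasis of $C$ with eigenvalues $\alpha_i$, then
$$2D\ge\sum_i|z_i^T(A'-B')z_i|=\sum_i|\alpha_i|\,z_i^THz_i\ge\sum_i\alpha_i^2=\|C\|_F^2 .$$
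Therefore
$$\|P^\perp GQ^\perp\|_*\ge\operatorname{Tr}(A'^{1/2}B'^{1/2})=\frac{\operatorname{Tr}(A'+B')-\|C\|_F^2}2\ge\|G\|_*-\omega-D.\tag{A.1}$$

*Step 2 (Fuchs–van de Graaf).* Choose an orthogonal $O$ with $\operatorname{Tr}(A^{1/2}B^{1/2}O)=F$. Put $Y=A^{1/2}$ and $Z=B^{1/2}O$. Then $\|Y\pm Z\|_F^2=2\omega\pm2F$, and
$$A-B=YY^T-ZZ^T=\tfrac12\big[(Y-Z)(Y+Z)^T+(Y+Z)(Y-Z)^T\big].$$
Hence $2D\le\|Y-Z\|_F\|Y+Z\|_F=2\sqrt{\omega^2-F^2}$, that is,
$$D^2+F^2\le\omega^2.\tag{A.2}$$

It follows that $D+F\le\sqrt2\,\omega$. Subtracting $F$ from (A.1) proves the lemma. ∎

**Proof of Lemma 6.2.** With $O=\operatorname{pol}(G+E)$, we have $\langle G,O\rangle=\|G+E\|_*-\langle E,O\rangle\ge\|G+E\|_*-\|E\|_*$. This is the first inequality.

For any $M$, the matrix $\operatorname{pol}(PMQ)+\operatorname{pol}(P^\perp MQ^\perp)$ has spectral norm at most one, because its summands have orthogonal column spaces and orthogonal row spaces. Pairing it with $M$ gives
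$$\|M\|_*\ge\|PMQ\|_*+\|P^\perp MQ^\perp\|_*.$$
For $M=G+S$, this yields
$$\|G+S\|_*\ge\|S\|_*-\|PGQ\|_*+\|P^\perp GQ^\perp\|_* .$$
Finally, $\|G+E\|_*-\|E\|_*\ge\|G+S\|_*-\|S\|_*-2\|N\|_*$. Lemma 6.1 completes the proof. ∎

## Appendix B. Convergence Analysis

**Proof of Lemma 6.3.** Let $w_0=(1-\beta)^t$ and $w_i=\beta(1-\beta)^{t-i}$ for $1\le i\le t$, with $0^0=1$. These weights satisfy
$$\sum_iw_i=1,\qquad\sum_iw_i(t-i)=\sum_{j=1}^t(1-\beta)^j\le\frac1\beta,\qquad\sum_{i\ge1}w_i^p\le\beta^{p-1}.$$
Let $h=r\tau$ under Option I with $r\ge1$, and let $h=-1$ otherwise. Averaging does not change the mean of the momenta, so
$$M_t^{(k)}=\sum_{0\le i\le h}\frac{w_i}K\sum_{k'}g_i^{(k')}+\sum_{h<i\le t}w_ig_i^{(k)},\qquad\sum_{h<i\le t}w_i=c_t .$$
Split each $g_i^{(k')}$ into $\nabla f^{(k')}(W_r)$, the lag $\nabla f^{(k')}(Y_i^{(k')})-\nabla f^{(k')}(W_r)$, and the sampling noise. The first parts sum to $(1-c_t)G_r+c_t\nabla f^{(k)}(W_r)$. Here we use that $f$ is the average loss only under Option I. Let $B_t^{(k)}$ and $\Xi_t^{(k)}$ be the weighted sums of the second and third parts.

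*Lag.* For $i\ge1$, choose $j\le r$ with $j\tau<i\le(j+1)\tau$. For $i=0$, take $j=0$. Every local step has spectral norm at most $\eta$. Passing through $W_j$ gives
$$\|Y_i^{(k')}-W_r\|_2\le\eta(i-j\tau)+\eta(r-j)\tau\le\eta(t-i+2\tau).\tag{B.1}$$
Smoothness now gives $\|B_t^{(k)}\|_*\le\Lambda$.

*Noise.* For Euclidean martingale differences $Z_i$, Lemma 4.3 of [12] and Jensen's inequality give
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\sqrt2\Big(\sum_i\mathbb E\|Z_i\|^p\Big)^{1/p}.$$
We apply this to the vectorized noises, ordered by time and then by worker. The $p$-th powers of their coefficients sum to $K^{1-p}\sum_{i\le h}w_i^p+\sum_{i>h}w_i^p$. Under Option I, this is at most $(1-\beta)^{tp}+(\beta/K)^{p-1}+\tau\beta^p$. Under Option II, it is at most $(1-\beta)^{tp}+\beta^{p-1}$. Taking $p$-th roots and using $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$ proves the claim. ∎

**Proof of Theorem 5.1.** Let $\bar O_t=\frac1K\sum_k\operatorname{pol}(M_t^{(k)})$. Since $\|W_{r+1}-W_r\|_2\le\eta\tau$, smoothness gives
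$$f(W_{r+1})\le f(W_r)-\eta\sum_{s<\tau}\langle G_r,\bar O_{r\tau+s}\rangle+\frac{L\eta^2\tau^2}2 .$$
Summing over the rounds, we obtain
$$\frac1T\sum_{t<T}\langle G_{\lfloor t/\tau\rfloor},\bar O_t\rangle\le\frac\Delta{\eta T}+\frac{\eta L\tau}2.\tag{B.2}$$

Fix $t$ in round $r$, and take the decomposition of Assumption 3.4 at $W_r$. Apply Lemma 6.2 with $S=c_tS^{(k)}$ and $N=c_tN^{(k)}+B_t^{(k)}+\Xi_t^{(k)}$. By (6.1),
$$\langle G_r,\bar O_t\rangle\ge\Big(1-\frac\mu{\mu_\star}\Big)\|G_r\|_*-\mathcal E_t,\qquad \mathcal E_t=2c_t\zeta+2\Lambda+\frac2K\sum_k\|\Xi_t^{(k)}\|_* .$$
If $c_t=0$, we may take all projectors to be zero, and the factor $1-\mu/\mu_\star$ improves to $1$. Under Option I, this happens at the first step of every round $r\ge1$. At $t=0$, we use instead $\langle G_0,\bar O_0\rangle\ge\|G_0\|_*-2\|G_0\|_*$. Under either option, it follows that
$$\frac1T\sum_{t<T}\langle G_{\lfloor t/\tau\rfloor},\bar O_t\rangle\ge\frac\kappa R\sum_{r<R}\|G_r\|_*-\frac{2\|G_0\|_*}T-\frac1T\sum_{t<T}\mathcal E_t.\tag{B.3}$$

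Smoothness along $-\operatorname{pol}(G_0)$ gives $\|G_0\|_*^2\le2L\Delta$. Hence $2\eta\|G_0\|_*\le\Delta+2L\eta^2$, and
$$\frac{2\|G_0\|_*}T\le\frac\Delta{\eta T}+2\eta L\tau .$$
Under Option I, we have $c_t\le\beta\tau$ for $r\ge1$. Thus $\frac1T\sum_tc_t\le\theta$ under both options, and Lemma 6.3 gives
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le2\theta\zeta+\eta L\Big(4\tau+\frac2\beta\Big)+4\sqrt{2n}\,\sigma\Big(\nu+\frac1{\beta T}\Big).$$
Combining these bounds with (B.2) and (B.3) proves the theorem. ∎

**Proof of Corollaries 5.2 and 5.3.** The first follows by substitution. For the second, the condition on $\tau$ says $\tau\le1/(\beta K)$, which also gives $\beta\le1$. We have
$$\eta\tau\le\frac\eta\beta=\frac1{\eta T}=(KT)^{-1/4},\qquad\frac\beta K=\frac1{\beta T}=(KT)^{-1/2}.$$
Since $1/p\ge q$, we also have $\beta\tau^{1/p}\le\beta^qK^{-1/p}\le(\beta/K)^q$. Substitute these relations into Theorem 5.1. ∎

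**Proof of Theorem 5.4.** Let $t$ lie in round $r$. Since $\beta=1$, we have $M_t^{(k)}=g_t^{(k)}$. By (B.1), $\|\nabla f(Y_t^{(k)})-G_r\|_*\le2\eta L\tau$. Lemma 6.2 therefore gives, for every realization,
$$\langle G_r,\operatorname{pol}(g_t^{(k)})\rangle\ge\|G_r\|_*-\frac{\omega(G_r;P_t^{(k)},Q_t^{(k)})}{\mu_\star}-2\|N_t^{(k)}\|_*-4\eta L\tau .$$
The matrix $G_r$ is bounded and $\mathcal F_t$-measurable. By linearity of $\omega$ in the projectors, (6.1) holds in conditional expectation. Hence
$$\mathbb E\langle G_r,\bar O_t\rangle\ge(1-\mu/\mu_\star)\,\mathbb E\|G_r\|_*-2\zeta-4\eta L\tau .$$
Insert this into (B.2), which uses only the smoothness of $f$. ∎

## Appendix C. Lower Bounds

**The extremal family.** Let $b_\pm=\mu_\star e_1\pm\sqrt{1-\mu_\star^2}\,e_2$, regarded as vectors in $\mathbb R^m$ or $\mathbb R^n$ as needed. For integers $j\ge1$ and $K>4j$, put $\vartheta=4j/K$. Let $A^{(1)},\dots,A^{(4j)}$ consist of $j$ copies of each of
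$$e_1b_+^T,\qquad e_1b_-^T,\qquad b_+e_1^T,\qquad b_-e_1^T,$$
and let the remaining $A^{(k)}$ be zero. Both the column projectors and the row projectors average to
$$\frac\vartheta2\big[(1+\mu_\star^2)e_1e_1^T+(1-\mu_\star^2)e_2e_2^T\big].$$
Since $(1+\mu_\star^2)/2=\sqrt2\mu_\star$, the family is a $\sqrt2\mu_\star\vartheta$-minority. Its sum is $4j\mu_\star e_1e_1^T$.

**Proof of Theorem 5.5.** Part (a) follows from Lemma 6.2 and (6.1).

For the other parts, suppose that $\Psi$ tolerates $\mu$. Define
$$\bar\Psi(M)=\mathbb E\big[U^T\Psi(UMV^T)V\big],$$
where $U$ and $V$ are independent Haar orthogonal matrices. Rotations preserve minorities, so $\bar\Psi$ also tolerates $\mu$. Moreover, $\bar\Psi(U_0MV_0^T)=U_0\bar\Psi(M)V_0^T$ for all orthogonal $U_0,V_0$.

The matrix $se_1e_1^T$ is unchanged by multiplication by $\operatorname{diag}(1,-I)$ on either side. Its image under $\bar\Psi$ is therefore a multiple of $e_1e_1^T$. Consequently,
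$$\bar\Psi(suv^T)=\varphi(s)\,uv^T\qquad\text{for all }s>0\text{ and all unit }u,v .$$
Taking every $S^{(k)}=0$ shows that $\varphi(s)>0$.

*Part (b).* Let $\mu>\mu_\star$, and set $\varphi_\infty=\liminf_{s\to\infty}\varphi(s)\in[0,\infty]$. We take $G=se_1e_1^T$ and distinguish two cases.

If $\varphi_\infty=0$, choose $K\ge1/\mu$. Let $S^{(1)}=-(s+1)e_1e_1^T$, and let the other deviations vanish. Then
$$\sum_k\langle G,\bar\Psi(G+S^{(k)})\rangle=s\big[(K-1)\varphi(s)-\varphi(1)\big].$$
This is negative for a suitable $s$, a contradiction.

If $\varphi_\infty>0$, choose the extremal family with $1/\sqrt2<\vartheta<\min\{1,\mu/(\sqrt2\mu_\star)\}$. Then $S^{(k)}=-aA^{(k)}$ is a $\mu$-minority for every $a>0$. For $k\le4j$, the matrix $G+S^{(k)}$ has rank one, with singular value $\rho_a=(s^2-2sa\mu_\star+a^2)^{1/2}$. Thus
$$\frac1{sK}\sum_k\langle G,\bar\Psi(G+S^{(k)})\rangle=(1-\vartheta)\varphi(s)+\vartheta\,\varphi(\rho_a)\frac{s-a\mu_\star}{\rho_a}.$$
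As $a\to\infty$, the upper limit is at most $(1-\vartheta)\varphi(s)-\vartheta\mu_\star\varphi_\infty$. The condition $\vartheta>1/\sqrt2$ is equivalent to $\vartheta\mu_\star>1-\vartheta$. By the definition of $\varphi_\infty$, some $s$ makes this upper limit negative. This is again a contradiction.

*Part (c).* Let $K=n$, $S^{(k)}=e_ke_k^T$ and $G=-z\sum_ke_ke_k^T$ with $z>0$. The $S^{(k)}$ form a $(1/n)$-minority. The rule $\Psi$ is almost surely continuous at $US^{(k)}V^T$. Dominated convergence therefore gives $\bar\Psi(G+S^{(k)})\to\varphi(1)S^{(k)}$ as $z\downarrow0$. Hence
$$\frac1z\sum_k\langle G,\bar\Psi(G+S^{(k)})\rangle\to-n\varphi(1)<0 ,$$
so $1/n$ is not tolerated.

*Deviations with sum zero.* Each example above has a strictly negative total. Repeat every worker $J$ times, and add one worker whose deviation cancels the sum. If $\Psi$ is bounded, the total stays negative for large $J$, while the minority level increases by at most $1/(JK+1)$. This proves the statement following the theorem. ∎

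**Proof of Theorem 5.6.** The hypotheses give $\lambda>1/\sqrt2$ and $\lambda\mu>\mu_\star$. We can therefore choose the extremal family with
$$\sqrt2\lambda\vartheta>1,\qquad\sqrt2\mu_\star\vartheta+1/K\le\mu .$$
Replace $A^{(K)}=0$ by $-4j\mu_\star e_1e_1^T$. The resulting family is a $\mu$-minority with sum zero. We have $\nabla f(X)=X$, and Assumption 3.2 holds with $L=n$.

For $r\ge1$, the coefficient $c_{r\tau+s}$ depends only on $s$. Denote it by $\hat c_s$. Exactly a $\lambda$-fraction of these coefficients are positive. Define
$$\Phi_a(X)=\frac1{\tau K}\sum_{s<\tau}\sum_k\|X-\hat c_saA^{(k)}\|_* .$$
Consider the right derivative of $z\mapsto\Phi_1(ze_1e_1^T)$ at zero. A term with $\hat c_s>0$ and $k\le4j$ equals the Euclidean norm of $ze_1-\hat c_sb_\pm$, whose derivative is $-\mu_\star$. Every other term has derivative $1$. The total is
$$1-\lambda\vartheta(1+\mu_\star)=1-\sqrt2\lambda\vartheta<0 .$$
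Choose $z>0$ with $\gamma:=\Phi_1(0)-\Phi_1(ze_1e_1^T)>0$, and put $Z=aze_1e_1^T$. By homogeneity, $\Phi_a(0)-\Phi_a(Z)=\gamma a$.

For $t=r\tau+s$ with $r\ge1$, Lemma 6.3 gives $\|M_t^{(k)}-(W_r-\hat c_saA^{(k)})\|_*\le\Lambda$. Hence
$$\langle\operatorname{pol}(M_t^{(k)}),W_r-Z\rangle\ge\|W_r-\hat c_saA^{(k)}\|_*-\|Z-\hat c_saA^{(k)}\|_*-2\Lambda .$$
Average over $s$ and $k$, and use $\Phi_a(W_r)\ge\Phi_a(0)-\|W_r\|_*$. Expanding the square gives
$$\|W_{r+1}-Z\|_F^2\le\|W_r-Z\|_F^2-2\eta\tau\big(\gamma a-\|W_r\|_*-2\Lambda\big)+n\eta^2\tau^2 .$$
Summing over $1\le r<R$ and letting $R\to\infty$, we obtain
$$\liminf_{R\to\infty}\frac1R\sum_{r<R}\|W_r\|_*\ge\gamma a-2\Lambda-\frac{n\eta\tau}2\ge\gamma a-\eta n\Big(5\tau+\frac2\beta\Big).\qquad∎$$

## Appendix D. Recovery and Identifiability

**Proof of Corollary 5.7.** Apply Lemma 6.2 and (6.1) with $G=X-X_*$ and $E=-S^{(k)}$. This gives
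$$\frac1K\sum_k\big(\|X-A^{(k)}\|_*-\|X_*-A^{(k)}\|_*\big)\ge\Big(1-\frac\mu{\mu_\star}\Big)\|X-X_*\|_*,$$
which proves (a). Part (b) is Corollary 5.2 with $f(X)=\frac12\|X-X_*\|_F^2$ and $L=n$.

For (c), we use the matrix Chernoff bound [18, Theorem 5.1] with Pinsker's inequality. If independent $n'\times n'$ matrices satisfy $0\preceq P_k\preceq I$ and $\mathbb EP_k\preceq\rho I$, then
$$\Pr\Big(\Big\|\frac1K\sum_kP_k\Big\|_2>\rho+u\Big)\le n'e^{-2Ku^2}.$$
Apply this with $\rho=d/n$ to the column projectors and to the row projectors.

For (d), let $n'\in\{m,n\}$, and represent the corresponding subspaces as the ranges of independent standard Gaussian matrices $\Gamma_k\in\mathbb R^{n'\times d}$. Their projectors satisfy $P_k\preceq\Gamma_k\Gamma_k^T/s_{\min}(\Gamma_k)^2$. For an $n'\times d'$ standard Gaussian matrix with $d'\le n'$, each of the events
$$s_{\max}>\sqrt{n'}+\sqrt{d'}+u,\qquad s_{\min}<\sqrt{n'}-\sqrt{d'}-u$$
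has probability at most $e^{-u^2/2}$ [5, Theorem II.13]. Take $u=\sqrt{n'}/200$. Apply the lower estimate to each $\Gamma_k$ and the upper estimate to each $[\Gamma_k,\Gamma_{k+1},\Gamma_{k+2}]$, with indices modulo $K$. Outside these events,
$$\Big\|\frac{P_k+P_{k+1}+P_{k+2}}3\Big\|_2\le\frac13\Big(\frac{1+\sqrt3/32+1/200}{1-1/32-1/200}\Big)^2<0.41 .$$
Averaging over $k$ bounds $\frac1K\sum_kP_k$. A union bound over the $4K$ events completes the proof. ∎

**Identifiability below $1/2$.** Suppose that $G+S^{(k)}=\tilde G+\tilde S^{(k)}$ for all $k$, where both families are $\mu$-minorities. The difference $H=G-\tilde G=\tilde S^{(k)}-S^{(k)}$ satisfies $(P^{(k)})^\perp H(\tilde Q^{(k)})^\perp=0$. Inequalities (A.1) and (A.2) give $\|H\|_*\le2\omega(H;P^{(k)},\tilde Q^{(k)})$. Averaging over $k$ gives $\|H\|_*\le2\mu\|H\|_*$, so $G=\tilde G$ whenever $\mu<1/2$. At $\mu=1/2$ identifiability fails, since either of two workers may be the one that deviates.
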